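# DAMPED BFGS ALGORITHMS FOR LOCALLY LIPSCHITZ FUNCTIONS ON RIEMANNIAN MANIFOLDS WITHOUT EIGENVALUE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini, Huang and Yousefpour proved that their nonsmooth Riemannian line search algorithm converges if the eigenvalues of its matrices stay in a fixed compact subset of $(0,\infty)$. We remove this hypothesis for their damped BFGS update. If the objective function is locally Lipschitz and bounded below, and the steps are at least as long as the sampling radius, then every inner loop is finite and every accumulation point of the outer iterates is stationary. The result extends to the whole convex Broyden class, and the reset test of the algorithm can be deleted when the Broyden parameter stays away from the DFP value. Examples in $\mathbb R^3$, with adversarial choices of subgradients and Wolfe steps, show that both eigenvalue bounds and the self-correcting property of BFGS can fail. They also show that our bound $\exp(O(\Delta^2))$ on the length of an inner loop of the BFGS algorithm, for fixed parameters and initial gap $\Delta$, is sharp.

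*Key words and phrases.* Riemannian manifolds, Lipschitz functions, BFGS, Broyden class, Clarke subdifferential.

*AMS Subject Classifications:* 49J52, 65K05, 90C53.

## 1. Introduction

We study quasi-Newton methods for minimizing a locally Lipschitz function $f$ on a Riemannian manifold $M$. Such a method takes a vector $g$ that plays the role of the gradient and searches along $p=-B^{-1}g$, where $B$ is positive definite. Its convergence depends on keeping the angle $\theta$ between $p$ and $-g$ away from $90^\circ$ often enough.

Hosseini, Huang and Yousefpour [10] take for $g$ an $\varepsilon$-subgradient, and reduce $\varepsilon$ each time $g$ becomes small. We call the iterations with one value of $\varepsilon$ a *stage*, and the points at which stages begin the *outer iterates*. Their main result [10, Theorem 2.19] states that the accumulation points of the outer iterates are stationary. It assumes a bounded level set and

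$$0<\inf\lambda_{\min}(B)\le\sup\lambda_{\max}(B)<\infty, \tag{1.1}$$

where $B$ ranges over all matrices of the run.

Their practical method [10, Algorithm 8] generates $B$ by BFGS updates. Given a step $s$ and a difference $y$ of subgradients, it replaces $s$ by the damped step

$$\tilde s=s+\tau y,\qquad \tau=\max\Big\{0,\ \frac1\Lambda-\frac{\langle s,y\rangle}{\|y\|^2}\Big\}. \tag{1.2}$$

It updates $B$ with the pair $(\tilde s,y)$ if

$$\langle\tilde s,y\rangle\ge\lambda\|\tilde s\|^2, \tag{1.3}$$

and otherwise resets $B$ to the identity. The authors note that (1.1) is hard to guarantee, and they use (1.2) and (1.3) in its place. We shall see that these safeguards do not imply (1.1), so their theorem does not settle the convergence of this method.

The usual substitute for (1.1) is the self-correcting property of Byrd and Nocedal [1]. Here it controls the angle between $\tilde s$ and $B\tilde s$, whereas $\theta$ is the angle between $s$ and $Bs$. In fact $\cos\theta$ can tend to zero along an entire run.

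**Contribution.** The paper has three results. Throughout, $f$ is locally Lipschitz and bounded below, and each step has length at least $\varepsilon$. The latter property is also used in the proof of [10, Theorem 2.19].

First, we prove the conclusion of that theorem for the damped BFGS method with no hypothesis on the matrices (Theorem 3.2). The tool is Lemma 3.1, which bounds the change of the trace–determinant function under a *damped* update in terms of the *undamped* step. It shows that the matrices can degenerate only at the price of a decrease in $f$.

Second, we weaken the safeguards. The constants $\lambda$ and $\Lambda$ may change arbitrarily between stages. The test (1.3) can be deleted for Broyden updates with parameter $0\le\phi\le\bar\phi<1$. If the test is kept, all $\phi\in[0,1]$ are allowed, including DFP. No injectivity radius is needed, and the isometry that transports $B$ need not satisfy a locking condition.

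Third, we bound the number of steps in a stage. For the BFGS method with both safeguards and fixed parameters, the bound is $\exp(O(\Delta^2))$, where $\Delta$ is the initial gap in function value. We prove a matching lower bound in $\mathbb R^3$ for suitable parameters and worst-case choices of subgradients and Wolfe steps (Theorem 4.4).

Section 2 sets up the line search algorithm for arbitrary matrices. Section 3 contains the main theorem, and Section 4 contains the examples.

**Previous Work.** Descent along $\varepsilon$-subgradients goes back to Goldstein [8] and was carried over to manifolds in [9]. Section 2 adapts the framework of [9, 10], with proofs for completeness. The damping (1.2) appears in [19].

The trace–determinant method is due to Powell [15] and was developed in [1, 2]. For smooth nonconvex functions one can obtain convergence by skipping updates [12, 14]. For nonsmooth functions, the methods of [4, 17] restrict, rescale or correct the matrices themselves. The closest result without eigenvalue bounds is that of Curtis, Robinson and Zhou [5] in $\mathbb R^n$. They keep $s$ and modify $y$ so that two-sided curvature bounds hold, which makes self-correction available. Our theorem covers such pairs within the present line search framework (Remark 3.3). It also covers a one-sided safeguard, and updates that do not self-correct.

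The unmodified BFGS method for nonsmooth functions was studied in [13]. Xie [18] proves its convergence on several structured classes of convex functions and shows that it can fail on a convex polyhedral function. Growth factors controlled by the summable decreases of $f$, as in (3.6) below, are also used in [18], for a different quantity.

## 2. Line search algorithms with variable metrics

Let $M$ be an $n$-dimensional Riemannian manifold with a smooth retraction $R:TM\to M$. Let $f:M\to\mathbb R$ be locally Lipschitz and bounded below. We write $\partial f(x)$ for the Clarke subdifferential of $f\circ R_x$ at $0_x$, and call $x$ stationary if $0\in\partial f(x)$. We use the following standard facts [3, 11].

- The sets $\partial f(x)$ are nonempty, convex and compact. The map $\partial f$ is locally bounded and has closed graph in $TM$.
- For a smooth curve $c$, we have $\partial(f\circ c)(t)\subset\{\langle\xi,c'(t)\rangle:\xi\in\partial f(c(t))\}$.
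- If $h:\mathbb R\to\mathbb R$ is locally Lipschitz and $a<b$, then $h(b)-h(a)\in(b-a)\partial h(t)$ for some $t\in(a,b)$.

For each $\eta\in T_xM$ we fix two linear maps $A_\eta,U_\eta:T_xM\to T_{R_x(\eta)}M$. The map $U_\eta$ is an arbitrary isometry. The map $A_\eta$ depends continuously on $\eta\in TM$ and satisfies

$$A_{0_x}=I,\qquad A_\eta\eta=DR_x(\eta)\eta. \tag{2.1}$$

One can always take $A_\eta=DR_x(\eta)$; compare [16]. The setting of [10] is the case $U_\eta=\mathcal T_\eta$ and $A_\eta=\beta_\eta^{-1}\mathcal T_\eta$. There $\mathcal T$ is an isometric vector transport with the locking condition $\mathcal T_\eta\eta=\beta_\eta DR_x(\eta)\eta$, where $\beta_\eta=\|\eta\|/\|DR_x(\eta)\eta\|$ and $\beta_0=1$.

Positive definite maps are understood to be self-adjoint. We write $\|v\|_P^2=\langle v,Pv\rangle$ and $\kappa(B)=\lambda_{\max}(B)/\lambda_{\min}(B)$.

**Definition 2.1** ($\varepsilon$-subdifferential). *For $\varepsilon>0$, let*

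$$\partial_\varepsilon f(x)=\operatorname{conv}\{A_\eta^*\xi:\ \eta\in T_xM,\ \|\eta\|\le\varepsilon,\ \xi\in\partial f(R_x(\eta))\}.$$

**Lemma 2.2.** *The set $\partial_\varepsilon f(x)$ is compact. If $x_i\to x$, $\varepsilon_i\to0$, $g_i\in\partial_{\varepsilon_i}f(x_i)$ and $\|g_i\|\to0$, then $x$ is stationary.*

*Proof.* The pairs $(\eta,\xi)$ in Definition 2.1 form a compact set, which gives the first claim. For the second, Carathéodory's theorem writes $g_i$ as a convex combination of $n+1$ vectors $A_{\eta_{il}}^*\xi_{il}$ with $\|\eta_{il}\|\le\varepsilon_i$. For each $l$ we have $\eta_{il}\to0_x$ in $TM$. Along a subsequence, the weights converge and each $\xi_{il}$ converges to an element of $\partial f(x)$. By (2.1) and the continuity of $A$, zero is a convex combination of these limits. □

### 2.1. Step length

Fix $0<c_1<c_2<1$. Given $x\in M$, a positive definite $P$ and a nonzero $g\in T_xM$, put $p=-Pg$ and

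$$h(t)=f(R_x(tp))-f(x)+c_1t\|g\|_P^2. \tag{2.2}$$

**Definition 2.3** (Armijo and Wolfe steps). *A number $\alpha$ is an $\varepsilon$-Armijo step if $\alpha\ge\varepsilon/\|p\|$ and $h(\alpha)\le0$. It is an $\varepsilon$-Wolfe step with subgradient $\xi\in\partial f(R_x(\alpha p))$ if, in addition,*

$$\langle A_{\alpha p}^*\xi,p\rangle\ge-c_2\|g\|_P^2. \tag{2.3}$$

**Lemma 2.4.** *If $h(\varepsilon/\|p\|)\le0$, then an $\varepsilon$-Wolfe step exists. Otherwise there is $v\in\partial_\varepsilon f(x)$ with $\langle v,p\rangle\ge-c_1\|g\|_P^2$.*

*Proof.* By the chain rule and (2.1), for $t>0$ every element of $\partial h(t)$ has the form $\langle A_{tp}^*\xi,p\rangle+c_1\|g\|_P^2$ with $\xi\in\partial f(R_x(tp))$.

Since $f$ is bounded below, $h$ has a minimizer $\alpha$ on $[\varepsilon/\|p\|,\infty)$. In the first case $h(\alpha)\le0$. Since $h(t)\ge h(\alpha)$ for $t>\alpha$, the set $\partial h(\alpha)$ contains a nonnegative number, and (2.3) follows. In the second case, $h(0)=0$ and the mean value theorem give a positive element of $\partial h(t)$ for some $t\in(0,\varepsilon/\|p\|)$. The corresponding vector $v=A_{tp}^*\xi$ has the required property. □

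### 2.2. Descent directions

The next procedure is [10, Algorithm 4].

**Algorithm 1.** A descent direction algorithm; $g=\mathit{Descent}(x,P,\varepsilon,\delta)$.

1. Choose $v_1\in\partial_\varepsilon f(x)$ and set $i=1$.
2. Let $g$ minimize $\|\cdot\|_P$ on $\operatorname{conv}\{v_1,\dots,v_i\}$. If $\|g\|^2\le\delta$, return $g$.
3. Set $p=-Pg$. If $h(\varepsilon/\|p\|)\le0$, with $h$ as in (2.2), return $g$.
4. Choose $v_{i+1}\in\partial_\varepsilon f(x)$ with $\langle v_{i+1},p\rangle\ge-c_1\|g\|_P^2$. Increase $i$ by one and go to Step 2.

The vector in Step 4 exists by Lemma 2.4. We regard its selection as one operation, and our results hold for every selection. For the separate question of finding it by bisection, see [7].

**Lemma 2.5.** *For $\varepsilon,\delta>0$, Algorithm 1 terminates.*

*Proof.* In iteration $i$, minimality gives $\langle v_l,Pg\rangle\ge\|g\|_P^2$ for $l\le i$. If Step 4 is reached, then $\langle v_{i+1},Pg\rangle\le c_1\|g\|_P^2$. Hence

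$$\|v_{i+1}-v_l\|_P\ge(1-c_1)\|g\|_P\ge(1-c_1)\sqrt{\delta\lambda_{\min}(P)}\qquad(l\le i).$$

The compact set $\partial_\varepsilon f(x)$ contains no infinite sequence with this property. □

### 2.3. Minimization algorithms

**Algorithm 2.** A minimization algorithm.

*Input:* $z_1\in M$, a positive definite $B$ on $T_{z_1}M$, and positive sequences $\varepsilon_k\to0$ and $\delta_k\to0$. Set $x=z_1$ and $k=1$.

1. Compute $g=\mathit{Descent}(x,B^{-1},\varepsilon_k,\delta_k)$.
2. If $\|g\|^2\le\delta_k$, end stage $k$: set $z_{k+1}=x$, increase $k$ by one and go to Step 1.
3. Set $p=-B^{-1}g$, choose an $\varepsilon_k$-Armijo step $\alpha$, and set $s=\alpha p$.
4. Choose a positive definite $B_+$ on $T_{R_x(s)}M$. Replace $(x,B)$ by $(R_x(s),B_+)$ and go to Step 1.

This is [10, Algorithm 7], with the bound $\alpha\ge\varepsilon_k/\|p\|$ made part of the line search. The bound can always be met, since $\varepsilon_k/\|p\|$ is itself an $\varepsilon_k$-Armijo step. We do not stop when $g=0$, because this certifies only $\varepsilon_k$-stationarity.

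Let $J_k\le\infty$ be the number of steps taken in stage $k$. When a stage is fixed, we attach the index $j=1,2,\dots$ to the quantities of its $j$th step. Define

$$d_j=-\langle g_j,s_j\rangle=\alpha_j\|g_j\|_{B_j^{-1}}^2,\qquad \cos\theta_j=\frac{d_j}{\|g_j\|\|s_j\|},$$

$$\Delta_k=f(z_k)-\inf f,\qquad S_k=\frac{\Delta_k}{c_1\varepsilon_k\sqrt{\delta_k}}.$$

**Proposition 2.6.** *In stage $k$ of Algorithm 2,*

$$\sum_j d_j\le\frac{\Delta_k}{c_1},\qquad \sum_j\kappa(B_j)^{-1/2}\le\sum_j\cos\theta_j\le S_k. \tag{2.4}$$

*If all stages are finite, then every accumulation point of $\{z_k\}$ is stationary.*

*Proof.* Step $j$ decreases $f$ by at least $c_1d_j$, and $d_j\ge\varepsilon_k\sqrt{\delta_k}\cos\theta_j$. This gives the first and last inequalities. Since $B_js_j=-\alpha_jg_j$,

$$\langle s_j,B_js_j\rangle^2=\|s_j\|^2\|B_js_j\|^2\cos^2\theta_j\le\|s_j\|^2\|B_j\|\langle s_j,B_js_j\rangle\cos^2\theta_j.$$

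Therefore

$$\langle s_j,B_js_j\rangle\le\|B_j\|\|s_j\|^2\cos^2\theta_j, \tag{2.5}$$

which implies $\cos\theta_j\ge\kappa(B_j)^{-1/2}$. Finally, $\partial_{\varepsilon_k}f(z_{k+1})$ contains a vector of norm at most $\sqrt{\delta_k}$, so Lemma 2.2 gives the last assertion. □

For arbitrary matrices, (1.1) can thus be replaced by the condition $\kappa(B_j)=O(j^2)$ within each stage. The next section requires no condition of this kind.

## 3. Nonsmooth Broyden algorithms on Riemannian manifolds

Let $B$ be positive definite, let $\langle s,y\rangle>0$ and $\Lambda>0$, and define $\tilde s$ by (1.2). Then

$$\langle\tilde s,y\rangle=\max\{\langle s,y\rangle,\|y\|^2/\Lambda\},\qquad\|\tilde s\|\ge\|s\|. \tag{3.1}$$

Write $v^\flat=\langle v,\cdot\rangle$. The damped Broyden update with parameter $\phi\in[0,1]$ is

$$B'=B-\frac{B\tilde s(B\tilde s)^\flat}{\langle\tilde s,B\tilde s\rangle}+\frac{yy^\flat}{\langle\tilde s,y\rangle}+\phi\langle\tilde s,B\tilde s\rangle rr^\flat,\qquad r=\frac{y}{\langle\tilde s,y\rangle}-\frac{B\tilde s}{\langle\tilde s,B\tilde s\rangle}. \tag{3.2}$$

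The values $\phi=0$ and $\phi=1$ give BFGS and DFP. For $\phi=0$ it is classical that $B'$ is positive definite, $B'\tilde s=y$, and $\det B'=\det B\,\langle\tilde s,y\rangle/\langle\tilde s,B\tilde s\rangle$; see [1]. The last term of (3.2) is positive semidefinite, so it preserves definiteness and does not decrease the determinant.

**Algorithm 3.** A nonsmooth Broyden algorithm.

*Input:* the data of Algorithm 2, a number $\bar\phi\in[0,1]$, and sequences $\Lambda_k>0$ and $\lambda_k\ge0$. Run Algorithm 2 with $B_+=U_sB'U_s^{-1}$, where $B'$ is obtained as follows.

1. If the line search supplies an $\varepsilon_k$-Wolfe step with subgradient $\xi$, set $y=A_s^*\xi-g$ and compute $\tilde s$ from (1.2) with $\Lambda=\Lambda_k$. If (1.3) holds with $\lambda=\lambda_k$, define $B'$ by (3.2) with any $\phi\in[0,\bar\phi]$.
2. In all other cases, take $B'=I$ or $B'=B$.

In Step 1, condition (2.3) gives

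$$\langle s_j,y_j\rangle\ge(1-c_2)d_j>0, \tag{3.3}$$

so the update is defined. When $\lambda_k=0$, the test (1.3) always holds. Formula (3.2) commutes with isometries. Hence the update of [10, Algorithm 8] is the case $\bar\phi=0$, with constant $\lambda_k>0$ and $\Lambda_k$, and with $B'=I$ in Step 2.

We use the function $\Psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [1]. Since $\mu-\ln\mu\ge\max\{\mu/2,|\ln\mu|\}$ for $\mu>0$,

$$\|B\|\le2\Psi(B),\qquad\ln\kappa(B)\le\Psi(B). \tag{3.4}$$

The estimate of [1] allows $\Psi$ to grow by a constant at each update. The next lemma shows that, at the scale $\Lambda$ of the damping, the growth is controlled by $\langle s,Bs\rangle$.

**Lemma 3.1.** *Let $B'$ be given by (1.2) and (3.2), where $\langle s,y\rangle>0$ and $0\le\phi\le1$. Put*

$$E=\Psi(B'/\Lambda)-\Psi(B/\Lambda),\qquad\sigma=\Big(\frac{\langle s,Bs\rangle}{\langle\tilde s,y\rangle}\Big)^{1/2}.$$

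*Then the following hold.*

*(a) If $\phi<1$, then $E\le\dfrac1{1-\phi}\dfrac{\langle s,Bs\rangle}{\langle s,y\rangle}$.*

*(b) $E\le2\sigma^2+2\sigma\sqrt{\|B\|/\Lambda}$.*

*(c) If $\phi=0$, then $E\le2\sigma$.*

*Proof.* Replacing $(B,y,\Lambda)$ by $(B/\Lambda,y/\Lambda,1)$ leaves $\tilde s$, $E$ and the three bounds unchanged. Multiplying $s$ and $y$ by a common positive number leaves $\tau$, $B'$ and the bounds unchanged. We may therefore assume that $\Lambda=1$ and $\langle\tilde s,y\rangle=1$. Then $\|y\|\le1$, with equality if $\tau>0$. Whether or not $\tau=0$, it follows that

$$m:=\langle s,y\rangle=1-\tau\in(0,1].$$

Define

$$\rho=\langle\tilde s,B\tilde s\rangle^{1/2},\qquad w=B\tilde s/\rho,\qquad t=\langle y,w\rangle,\qquad u=\langle s,w\rangle.$$

We have $\rho=\langle\tilde s,w\rangle$. Using also the Cauchy–Schwarz inequality for the inner product defined by $B$, we obtain

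$$\rho=u+(1-m)t,\qquad|u|\le\sigma,\qquad t^2\le\|w\|^2\le\|B\|.$$

The update takes the form $B'=B-ww^\flat+yy^\flat+\phi(\rho y-w)(\rho y-w)^\flat$. Therefore

$$\begin{aligned}\operatorname{tr}B'-\operatorname{tr}B&=(1+\phi\rho^2)\|y\|^2-2\phi\rho t-(1-\phi)\|w\|^2\\&\le1-t^2+\phi(\rho-t)^2.\end{aligned}$$

Moreover, $\det B'\ge\rho^{-2}\det B$. Hence

$$E\le1-t^2+\phi(\rho-t)^2+\ln\rho^2\le\rho^2-t^2+\phi(\rho-t)^2. \tag{3.5}$$

For (a), put $e=\rho-t=u-mt$, so that $t=(u-e)/m$. Since $m\le1$, (3.5) gives

$$E\le(1+\phi)e^2+\frac{2e(u-e)}m\le\frac{2eu-(1-\phi)e^2}{m}\le\frac{u^2}{(1-\phi)m}.$$

Now use $u^2\le\langle s,Bs\rangle$.

For (b), bound $\phi$ by $1$ in (3.5). Then

$$E\le2\rho(\rho-t)=2u^2+2(1-2m)ut-2m(1-m)t^2\le2\sigma^2+2\sigma\|B\|^{1/2}.$$

For (c), use the first inequality of (3.5) together with $\ln\rho\le\rho-1\le\sigma+|t|-1$. This yields $E\le2\sigma-(1-|t|)^2$. □

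We can now prove the main result.

**Theorem 3.2.** *Let $f:M\to\mathbb R$ be locally Lipschitz and bounded below. Assume that $\bar\phi<1$, or that $\lambda_k>0$ for all $k$. Then, in every run of Algorithm 3, all stages are finite and every accumulation point of $\{z_k\}$ is stationary.*

*More precisely, let $B_1$ be the matrix at the start of stage $k$, and put*

$$\psi_k=\max\{\Psi(B_1/\Lambda_k),\Psi(I/\Lambda_k)\}.$$

*If $\lambda_k>0$, put $K_k=\sqrt{\Lambda_k/\lambda_k}$. Then $J_k\le S_ke^{\Omega_k/2}$, where one may take*

*(a) $\Omega_k=\psi_k\exp\Big(\dfrac{2\Lambda_k\Delta_k}{c_1(1-c_2)(1-\bar\phi)\delta_k}\Big)$, if $\bar\phi<1$;*

*(b) $\Omega_k=\psi_k\exp\big(4(K_k+K_k^2)S_k\big)$, if $\lambda_k>0$;*

*(c) $\Omega_k=\big(\sqrt{\psi_k}+\sqrt2K_kS_k\big)^2$, if $\lambda_k>0$ and $\bar\phi=0$.*

*Proof.* Fix a stage that the algorithm reaches, and omit the index $k$. Put $\Psi_j=\max\{\psi,\Psi(B_j/\Lambda)\}$. Then $\Psi_1=\psi$, and $\|B_j\|\le2\Lambda\Psi_j$ by (3.4). We claim that $\Psi_j\le\Omega$ throughout the stage.

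Conjugation by an isometry does not change $\Psi$. Hence $\Psi_{j+1}\le\Psi_j$ when $B'=I$ or $B'=B_j$. At all other steps, $\Psi_{j+1}-\Psi_j$ is at most each applicable bound of Lemma 3.1. It suffices to derive the recursions below at those steps.

In case (a), we have $\langle s_j,B_js_j\rangle=\alpha_jd_j$ and

$$\delta<\|g_j\|^2\le\|B_j\|\|g_j\|_{B_j^{-1}}^2=\|B_j\|d_j/\alpha_j.$$

Together with (3.3), this gives

$$\frac{\langle s_j,B_js_j\rangle}{\langle s_j,y_j\rangle}\le\frac{\alpha_j}{1-c_2}\le\frac{2\Lambda\Psi_jd_j}{(1-c_2)\delta}.$$

By Lemma 3.1(a),

$$\Psi_{j+1}\le\Psi_j\Big(1+\frac{2\Lambda d_j}{(1-c_2)(1-\bar\phi)\delta}\Big). \tag{3.6}$$

The claim follows from $\sum_jd_j\le\Delta/c_1$.

In cases (b) and (c), (1.3) and (3.1) give $\langle\tilde s_j,y_j\rangle\ge\lambda\|s_j\|^2$. By (2.5), the number $\sigma$ of Lemma 3.1 satisfies

$$\sigma\le\sqrt{\|B_j\|/\lambda}\,\cos\theta_j\le K\sqrt{2\Psi_j}\cos\theta_j.$$

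Lemma 3.1(b) now gives

$$\Psi_{j+1}\le\Psi_j\big(1+4(K+K^2)\cos\theta_j\big).$$

If $\bar\phi=0$, Lemma 3.1(c) gives

$$\sqrt{\Psi_{j+1}}\le\sqrt{\Psi_j}+\sqrt2K\cos\theta_j.$$

In both cases the claim follows from $\sum_j\cos\theta_j\le S$.

By the claim and (3.4), $\kappa(B_j)\le e^\Omega$ for every $j$. Thus (2.4) bounds the number of steps by $Se^{\Omega/2}$. By induction, every stage is reached and is finite. Proposition 2.6 completes the proof. □

If $M$ is complete and $\{x:f(x)\le f(z_1)\}$ is bounded, as in [10], then $f$ is bounded below and accumulation points exist.

**Remark 3.3.** The proof uses only (3.3) about $y_j$ in case (a), and only $\langle s_j,y_j\rangle>0$ in cases (b) and (c). Any other rule for $y_j$ with the respective property is therefore allowed. This includes the rule of [5], which modifies $y$ so that $\langle s,y\rangle\ge\lambda\|s\|^2$ and $\|y\|^2\le\Lambda\langle s,y\rangle$. For such pairs, $\tau=0$.

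For smooth functions the lower bound on the step length is unnecessary.

**Corollary 3.4.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded below with an $L$-Lipschitz gradient. Let $x_{j+1}=x_j-\alpha_jB_j^{-1}\nabla f(x_j)$ be an infinite sequence with nonzero gradients, where $B_1$ is positive definite and $\alpha_j$ satisfies the usual Wolfe conditions. Update $B_j$ by (1.2) and (3.2), with $y_j=\nabla f(x_{j+1})-\nabla f(x_j)$, any fixed $\Lambda>0$, and $0\le\phi_j\le\bar\phi<1$. Then $\liminf_j\|\nabla f(x_j)\|=0$.*

*Proof.* Otherwise $\|\nabla f(x_j)\|^2>\delta$ for all $j$ and some $\delta>0$. Neither (3.6) nor $\sum_jd_j<\infty$ uses a lower bound on the steps. Hence $\kappa(B_j)\le\bar\kappa$ for some $\bar\kappa$. Since $(1-c_2)d_j\le\langle s_j,y_j\rangle\le L\|s_j\|^2$, we get

$$d_j^2\ge\frac{\delta\|s_j\|^2}{\bar\kappa}\ge\frac{\delta(1-c_2)}{L\bar\kappa}\,d_j.$$

This contradicts $d_j\to0$. □

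If $f$ is also convex and $\Lambda\ge L$, then $\|y_j\|^2\le L\langle s_j,y_j\rangle$ and no damping occurs. In that case the corollary is the classical conclusion of [2, 15].

## 4. Examples

In this section $M=\mathbb R^3$, $R_x(\eta)=x+\eta$ and $A_\eta=U_\eta=I$. Except in Remark 4.5, we consider Algorithm 3 with initial matrix $I$ and

$$\bar\phi=0,\qquad\Lambda_k=1,\qquad\lambda_k=\lambda\in(0,1/56],\qquad c_2\ge15/16. \tag{4.1}$$

As is usual for counterexamples to BFGS (see, e.g., [6]), we prescribe the iterates first and then interpolate. The runs use the freedom in choosing subgradients and Wolfe steps, so they make no claim about a particular implementation of these choices. Let $\ell(x)=\langle x,(1,1,0)\rangle$.

**Lemma 4.1.** *Let $(s_j,g_j,y_j,t_j)$ be a finite or infinite sequence with*

$$\|s_j\|\le3\ell(s_j),\qquad\|g_j\|,\|y_j\|\le1,\qquad d_j:=-\langle g_j,s_j\rangle>0,\qquad 0<t_j\le1,$$

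*and $\sum_jd_j<\infty$. Put $x_1=0$ and $x_{j+1}=x_j+s_j$. There is a $27$-Lipschitz function $f$ with $f(x_1)-\inf f\le1+\sum_jd_j$ such that, for every $j$,*

$$g_j\in\partial f(x_j),\qquad g_j+y_j\in\partial f(x_{j+1}),\qquad f(x_j+ts_j)=f(x_j)-td_j\quad\text{for }t\in\{t_j,1\}.$$

*If $\{x_j\}$ is bounded, $f$ can be chosen with compact sublevel sets.*

*Proof.* The numbers $\ell(x_j)$ increase strictly. Let $F:\mathbb R\to\mathbb R$ be continuous, affine with slope $-d_j/\ell(s_j)\in[-3,0)$ on $[\ell(x_j),\ell(x_{j+1})]$, and constant on each remaining half-line. Then $f_0=F\circ\ell$ is $5$-Lipschitz and has the required decreases.

Let $G_j$ consist of those of $g_j$ and $g_{j-1}+y_{j-1}$ that are defined. The function

$$h_j(x)=f_0(x_j)-f_0(x)+\max_{v\in G_j}\langle v,x-x_j\rangle$$

is $7$-Lipschitz and vanishes at $x_j$. Choose $0<r_j\le1/14$ so that the closed balls of radius $2r_j$ about $x_j$ are disjoint and contain no point $x_i+t_is_i$ other than their centres. This is possible because $\ell(x_i)<\ell(x_i+t_is_i)\le\ell(x_{i+1})$.

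Put $\chi_j(x)=\min\{1,\max\{0,2-\|x-x_j\|/r_j\}\}$. The functions $\chi_jh_j$ are $21$-Lipschitz, are bounded by $1$ in absolute value, and have disjoint supports. Thus $f=f_0+\sum_j\chi_jh_j$ is $26$-Lipschitz and satisfies the bound on $f(x_1)-\inf f$. It agrees with $f_0$ at the prescribed points, and $\partial f(x_j)=\operatorname{conv}G_j$. If $\{x_j\}$ is bounded, add the distance to a ball containing all the supports. □

To apply the lemma, let $\varepsilon,\delta$ be the parameters in force at step $j$, and suppose that

$$B_js_j=-\alpha_jg_j\ \ (\alpha_j>0),\qquad\|s_j\|\ge\varepsilon,\qquad\|g_j\|^2>\delta,\qquad d_j\le16\langle s_j,y_j\rangle. \tag{4.2}$$

Take $t_j=\varepsilon/\|s_j\|$. Then Algorithm 1, started at $x_j$ with $v_1=g_j$, returns $g_j$. Moreover, $\alpha_j$ is an $\varepsilon$-Wolfe step with subgradient $g_j+y_j$, since $c_2\ge15/16$.

We also need the following identity for a positive definite $2\times2$ matrix $C$ and $a\ne0$:

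$$C-\frac{Caa^TC}{\langle a,Ca\rangle}=\frac{\det C}{\langle a,Ca\rangle}\,a^\perp(a^\perp)^T. \tag{4.3}$$

Here $a^\perp$ is $a$ rotated by $90^\circ$. The identity is immediate for $a=(1,0)$, and follows in general by rotation and scaling.

**Lemma 4.2.** *There are vectors $s_j,y_j,v_j\in\mathbb R^3$, $j\ge1$, with the following properties. Here $B_1=I$, and $B_{j+1}$ is the damped BFGS update of $B_j$ by $(s_j,y_j)$ with $\Lambda=1$.*

*(a) $\|y_j\|=1$, $\langle s_j,y_j\rangle\ge1/2$, $5\le\|s_j\|\le8$, $\ell(s_j)\ge7$, and $\|\tilde s_j\|^2\le56\langle\tilde s_j,y_j\rangle$.*

*(b) $\|B_j\|\ge j/2$ and $\langle s_j,B_js_j\rangle/\|B_js_j\|\le240/\sqrt j$.*

*(c) $\ell(v_j)=1$, $1\le\|v_j\|^2\le5/4$ and $\langle v_j,B_{j+1}v_j\rangle\le4^{-j}$.*

*Proof.* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R$ and represent $B_j$ as

$$\langle x,B_jx\rangle=\langle x',C_jx'\rangle+b_jX_j(x)^2,\qquad X_j(x)=x''+\langle q_j,x'\rangle.$$

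Initially $C_1=I$, $b_1=1$ and $q_1=0$. We shall maintain $b_j\ge1$ and $q_j\in[-\frac12,\frac12]^2$.

For odd $j$, put $a_j=(2,6)$ and $\eta_j=(\frac12,0)$. For even $j$, put $a_j=(6,2)$ and $\eta_j=(0,\frac12)$. Then $\langle a_j,\eta_j\rangle=1$ and $\langle a_{j+1},\eta_j\rangle=3$. The equation

$$(1+\|q_j\|^2)\omega^2+2\omega\langle\eta_j,q_j\rangle=3/4 \tag{4.4}$$

has one root of each sign. Choose a root $\omega_j$ with $\omega_j\langle\eta_j,q_j\rangle\le0$, and define

$$y_j=(\eta_j+\omega_jq_j,\ \omega_j),\qquad\tilde s_j=(a_j,\ -\langle q_j,a_j\rangle),\qquad s_j=\tilde s_j-\frac{y_j}{2\sqrt{b_j}}.$$

By (4.4), $\|y_j\|=1$ and $1/2\le\omega_j^2\le1$. Also $\langle\tilde s_j,y_j\rangle=1$, so (1.2) applied to $(s_j,y_j)$ does produce $\tilde s_j$. Since $40\le\|\tilde s_j\|^2\le56$, $\ell(\tilde s_j)=8$ and $\|s_j-\tilde s_j\|\le1/2$, part (a) follows.

We have $X_j(\tilde s_j)=0$ and $\langle y_j,x\rangle=\langle\eta_j,x'\rangle+\omega_jX_j(x)$. Put $D_j=\det C_j/\langle a_j,C_ja_j\rangle$. By (3.2) and (4.3),

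$$\langle x,B_{j+1}x\rangle=D_j\langle a_j^\perp,x'\rangle^2+b_jX_j(x)^2+\big(\langle\eta_j,x'\rangle+\omega_jX_j(x)\big)^2.$$

Completing the square gives

$$b_{j+1}=b_j+\omega_j^2,\qquad q_{j+1}=q_j+\frac{\omega_j\eta_j}{b_{j+1}},\qquad C_{j+1}=D_ja_j^\perp(a_j^\perp)^T+\frac{b_j}{b_{j+1}}\eta_j\eta_j^T.$$

Only one coordinate of $q_j$ changes. Its increment has absolute value at most $1/2$, and the product of the coordinate and its increment is nonpositive. Hence $q_{j+1}\in[-\frac12,\frac12]^2$, and the construction continues. Furthermore, $\|B_j\|\ge b_j\ge j/2$.

Since $1/2\le b_j/b_{j+1}\le1$, we have $\det C_{j+1}\le D_j$ and $\langle a_{j+1},C_{j+1}a_{j+1}\rangle\ge9/2$. As $D_1=1/40$, it follows that

$$D_j\le4^{1-j}/40,\qquad\|C_j\|\le5/4.$$

Let $v'$ be the standard basis vector of $\mathbb R^2$ orthogonal to $\eta_j$, and put $v_j=(v',-\langle q_{j+1},v'\rangle)$. Then $\langle v_j,B_{j+1}v_j\rangle=4D_j\le4^{-j}$, and (c) holds.

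Finally, (4.4) gives $\omega_jX_j(y_j)=3/4-\omega_j\langle\eta_j,q_j\rangle\ge3/4$. Hence $3/4\le|X_j(y_j)|\le\sqrt{3/2}$. The last coordinate of $B_js_j$ is $b_jX_j(s_j)=-\frac12\sqrt{b_j}X_j(y_j)$, and $\|s_j'\|\le7$. Therefore

$$\|B_js_j\|\ge\tfrac38\sqrt{j/2},\qquad\langle s_j,B_js_j\rangle\le\tfrac54\cdot49+\tfrac38\le62,$$

which proves (b). □

The first consequence is that neither (1.1) nor self-correction is available for the damped BFGS method.

**Theorem 4.3.** *Assume (4.1), $\varepsilon_k=2^{-k}$ and $\delta_k=2\cdot4^{-k}$. There are a Lipschitz function on $\mathbb R^3$ with compact sublevel sets and a run of Algorithm 3 in which every step is a Wolfe step, no reset occurs, and*

$$\lambda_{\max}(B_j)\to\infty,\qquad\lambda_{\min}(B_j)\to0,\qquad\cos\theta_j\to0.$$

*Here $j$ counts all steps of the run.*

*Proof.* Take the vectors of Lemma 4.2 and put $g_j=-B_js_j/\|B_js_j\|$. Then $d_j\le\|s_j\|\le16\langle s_j,y_j\rangle$ and $\cos\theta_j\le48/\sqrt j$.

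Now multiply $s_j$, $g_j$ and $y_j$ by $2^{-j}$. This preserves the inequality $d_j\le16\langle s_j,y_j\rangle$, the angles, the matrices and the test (1.3). It also makes $\sum_j\|s_j\|$ and $\sum_jd_j$ finite. After scaling,

$$\|g_1\|^2\le\delta_1,\qquad\|g_{j+1}\|^2\le\delta_{j+1}<\|g_j\|^2,\qquad\|s_j\|\ge\varepsilon_{j+1}.$$

By Lemma 4.1 and (4.2), there is a run in which stage 1 takes no step and stage $j+1$ takes exactly the step $s_j$. The limits of the eigenvalues follow from Lemma 4.2(b) and (c). □

The second consequence is that Theorem 3.2(c) has the correct order.

**Theorem 4.4.** *Assume (4.1), $\varepsilon_1=1$ and $\delta_1=1/4$. Let $J(\Delta)$ be the supremum of $J_1$ over all runs of Algorithm 3 on locally Lipschitz functions on $\mathbb R^3$ with $f(z_1)-\inf f\le\Delta$. There are constants $c,C>0$, depending only on the parameters, such that*

$$e^{c\Delta^2}\le J(\Delta)\le e^{C\Delta^2}\qquad(\Delta\ge490).$$

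*The lower bound holds already for $27$-Lipschitz functions with compact sublevel sets.*

*Proof.* The upper bound follows from Theorem 3.2(c). For the lower bound, fix an integer $N\ge1$. At every step we take $g_j=-B_js_j/\|B_js_j\|$, so that $d_j=\langle s_j,B_js_j\rangle/\|B_js_j\|$.

The first $N$ pairs $(s_j,y_j)$ are those of Lemma 4.2. They contribute at most $480\sqrt N$ to $\sum_jd_j$.

Put $v=v_N$ and $m=2^{-N}$. Choose a unit vector $y\perp v$ with $\ell(y)\ge0$. At step $N+1$ use the pair $(v+y,y)$. It needs no damping, passes (1.3), and has $d_{N+1}\le\|v+y\|\le3/2$. The resulting matrix $B$ satisfies $B\preceq B_{N+1}+yy^T$. Hence

$$B(v+y)=y,\qquad\nu:=\langle v,Bv\rangle\le m^2.$$

At each of the next $2^N$ steps use the pair $(s,y)$ with $s=v+my$. The damped step is $v+y$, so (1.3) holds and the update leaves $B$ unchanged. We have $Bs=my+(1-m)Bv$ and $\langle y,Bv\rangle=\langle y-Bv,v\rangle=-\nu$. Thus

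$$\langle s,Bs\rangle=m^2+(1-m)^2\nu\le2m^2,\qquad\|Bs\|\ge\langle y,Bs\rangle\ge m-\nu\ge m/2.$$

Each of these steps therefore has $d_j\le4m=4\langle s,y\rangle$, and together they contribute at most $4$ to $\sum_jd_j$.

Every step after the $N$th has $1\le\|s_j\|\le3/2$ and $\ell(s_j)\ge1$. So all the steps satisfy (4.2) and the hypotheses of Lemma 4.1. We obtain a run with

$$J_1\ge2^N,\qquad f(z_1)-\inf f\le1+480\sqrt N+\tfrac32+4\le490\sqrt N.$$

Take $N=\lfloor(\Delta/490)^2\rfloor$. □

**Remark 4.5.** Once (1.3) is deleted, the damping cannot be deleted as well. Consider the plain BFGS update, with $B_1=I$ and $c_2\ge15/16$. Put

$$m_j=(-1/2)^j,\qquad s_j=e_1+m_je_2,\qquad y_j=(-1)^je_2,\qquad g_j=-B_js_j/\|B_js_j\|.$$

The plane spanned by $e_1,e_2$ is invariant under the matrices. On it, (4.3) gives $B_{j+1}=D\,s_j^\perp(s_j^\perp)^T+2^je_2e_2^T$ for some $D>0$ depending on $j$. Since $\langle s_j^\perp,s_{j+1}\rangle=3m_{j+1}$,

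$$\langle s_{j+1},B_{j+1}s_{j+1}\rangle=m_{j+1}^2(9D+2^j),\qquad\langle e_2,B_{j+1}s_{j+1}\rangle=m_{j+1}(3D+2^j).$$

Hence $d_j\le3|m_j|=3\langle s_j,y_j\rangle$ for $j\ge2$, and the same bound holds directly for $j=1$. With $\varepsilon_1=1$ and $\delta_1=1/4$, Lemma 4.1 yields a Lipschitz function, bounded below, on which the first stage never ends. In this example the iterates are unbounded.
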